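# The Cost of Breaking Ties in Apprenticeship Learning with a Black-Box Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

An apprentice can match an expert on each of $k$ basis rewards and still be dominated, meaning that another policy loses on none of the rewards and gains on some. We determine how many calls to an exact planner are needed to rule out large gains of this kind, for algorithms that see the MDP only through the planner and output a mixture of its answers. Matching the expert to within $\epsilon$, in normalized value, takes $O(\epsilon^{-2}\log k)$ calls. We prove that for large $k$ and $k^{-1/50}\le\epsilon\le 1/2000$, also avoiding domination by a constant margin takes $\Omega(\epsilon^{-2}\log^3k)$ calls, even with randomization. We give a deterministic algorithm that attains this bound. If instead the gain averaged over the rewards must be at most $\delta$, with $1/k\le\delta\le1/100$, the optimal number of calls in the same setting is $\Theta(\epsilon^{-2}\log k\,\log^2(1/\delta))$.

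## 1. Introduction

In apprenticeship learning (Abbeel & Ng, 2004), an agent must do as well as an expert in a Markov decision process (MDP) whose reward is an unknown combination of $k$ basis rewards. Many policies may meet this requirement, and some are plainly better than others. If one policy is at least as good as another on every basis reward and better on some, there is no reason to choose the second.

Syed, Bowling & Schapire (2008) encountered this issue when they compared their linear programming algorithm, LPAL, with the multiplicative weights algorithm MWAL of Syed & Schapire (2008). The two have the same guarantee, yet MWAL found better policies when the expert was weak. The authors described the difference as one of tie-breaking, and suggested that the guarantee for MWAL might be strengthened.

An algorithm that reads the whole MDP can remove domination by solving a second linear program. The appeal of MWAL is that it needs only a planner, which it calls $O(\epsilon^{-2}\log k)$ times. We ask how well any algorithm of this kind can break ties.

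Our main contribution is a lower bound. Let $k$ be large and $k^{-1/50}\le\epsilon\le1/2000$. Consider any randomized algorithm that mixes the answers to at most $c_0\epsilon^{-2}\log^3k$ planning calls, where $c_0>0$ is a constant. On some MDP, with high probability, its output either fails to match the expert or is dominated by a constant margin on $k^{0.9}$ rewards at once. So no choice of learning rates, regularizers or mixing weights gives MWAL such a tie-breaking guarantee at its present cost.

Our second contribution is an algorithm that matches the lower bound up to a constant factor. We also obtain matching bounds when gains are averaged over a uniformly random true reward, which is the criterion in the experiments of Syed et al. (2008).

The earlier methods that we know of have bounds that are polynomial in $k$, or only asymptotic. The classical remedy for domination is to add a small multiple of the average reward to the maximin objective (Steuer & Choo, 1983). Combined with MWAL, it uses $O(k^2\log k/(\epsilon\delta)^2)$ calls to ensure that no reward can be raised by more than $\delta$ for free. Hartman et al. (2025) reduce leximin optimization to polynomially many weighted-sum problems. Abernethy, Schapire & Syed (2024) show that multiplicative weights with a decreasing learning rate converges to the lexicographic maximum of a polytope, which is undominated. They also show that the underlying exponential-loss minimizers can converge arbitrarily slowly.

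The closest lower bound is that of Klein & Young (2015), which has order $\epsilon^{-2}\log k$ and concerns approximate feasibility alone. In dual form, our problem resembles finding a small subgradient of a convex function. For that Euclidean problem, Kornowski & Shamir (2022) prove lower bounds of $\Omega(\epsilon^{-2})$ and $\Omega(\sqrt{\log(1/\delta)})$, where $\delta$ is a localization radius. Foster et al. (2019) show that a logarithmic factor is necessary when gradients are noisy.

## 2. Preliminaries

We consider a finite MDP with discount factor $\gamma\in[0,1)$ and basis rewards $R^1,\dots,R^k$ taking values in $[-1,1]$, where $k\ge2$. Let $V^i(\pi)$ be the expected discounted sum of $R^i$ under policy $\pi$. We use the normalized *value vector*
$$u(\pi)=(1-\gamma)\big(V^1(\pi),\dots,V^k(\pi)\big)\in[-1,1]^k .$$
Mixing policies mixes their value vectors, so the set $\mathcal U$ of all value vectors is convex. Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, and logarithms are natural unless marked otherwise.

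Let $u^E$ be the expert's value vector. A policy $\pi$ *$\epsilon$-matches* the expert if $u(\pi)\ge u^E-\epsilon\mathbf 1$. It is *$\epsilon$-maximin* if
$$\min_i\,(u_i(\pi)-u_i^E)\ \ge\ \max_{u\in\mathcal U}\min_i\,(u_i-u^E_i)-\epsilon .$$
The second condition implies the first. Our lower bound assumes only the first, and our algorithm achieves the second.

### 2.1. Measuring Domination

We measure how much a policy gives away by
$$\mathrm{gap}_{\max}(\pi)=\max_{u\in\mathcal U,\ u\ge u(\pi)}\|u-u(\pi)\|_\infty,\qquad \mathrm{gap}_{\rm avg}(\pi)=\max_{u\in\mathcal U,\ u\ge u(\pi)}\frac{\|u-u(\pi)\|_1}{k}.$$
Both compare $\pi$ with policies that are no worse for any convex combination of the basis rewards. The first is the largest gain for some combination. The second is the largest expected gain for a uniformly random combination. Both vanish exactly when $\pi$ is Pareto optimal, and $\mathrm{gap}_{\max}\le k\cdot\mathrm{gap}_{\rm avg}$.

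### 2.2. Planner-Based Algorithms

A *planner* takes a nonzero $w\in\mathbb R^k$ and returns a policy maximizing $w\cdot u(\pi)$, together with its value vector. Negative weights are allowed.

A *planner-based algorithm* is given $k$, $\gamma$, $u^E$ and its accuracy parameters. It calls the planner adaptively, possibly using randomness, and learns about the MDP only through the returned value vectors. It outputs a mixture of the returned policies, to which we even allow it to add the expert's policy. It must work with every planner.

MWAL is planner-based, and LPAL is not. When occupancy measures are available, a mixture can be converted to a stationary policy with the same value vector (Syed et al., 2008, Theorem 3). This conversion does not affect any of our bounds.

## 3. Multiplicative Weights and Ties

MWAL runs for $T$ rounds. If $z^1,\dots,z^{t-1}$ are the value vectors returned so far, it calls the planner with
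$$w_i\propto\exp\Big(-\eta\sum_{s<t}(z^s_i-u_i^E)\Big),\qquad \eta=\frac{\log\big(1+\sqrt{2\log k/T}\big)}{1-\gamma}.$$
It outputs the uniform mixture of the answers.

**Theorem 1 (Syed & Schapire, 2008).** *With $T=O(\epsilon^{-2}\log k)$ rounds, MWAL returns an $\epsilon$-maximin policy.*

Syed (2010), as reported by Abernethy et al. (2024), showed that multiplicative weights with a constant learning rate can miss the lexicographic maximum. We record a small example of this phenomenon in terms of our gaps. It shows that running MWAL longer does not solve our problem.

**Theorem 2.** *For each $k\ge3$ there is a one-state MDP with three actions on which the output $\pi_T$ of MWAL satisfies $\liminf_{T\to\infty}\mathrm{gap}_{\max}(\pi_T)\ge10/11$.*

*Proof.* The actions have reward vectors
$$a=(1,-1,0,\dots,0),\qquad b=-a,\qquad z=(\tfrac1{10},-\tfrac1{10},1,\dots,1).$$
The expert mixes $a$ and $b$ equally, so $u^E=0$. Let $D$ be the sum of the first coordinates of the answers so far, and let $p$ count the answers equal to $z$. The weights are proportional to $(e^{-\eta D},e^{\eta D},e^{-\eta p},\dots,e^{-\eta p})$.

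If $D\neq0$, then $|D|\ge1/10$, and $z$ can be optimal only if $ke^{-\eta p}\ge\frac95\sinh(\eta/10)\ge\eta/6$. So once $p$ exceeds $p_0=\max\{0,\log(6k/\eta)\}/\eta$, the action $z$ can be returned only when $D=0$. After one such round, $D\equiv1/10\pmod 1$ forever. Hence $p\le p_0+2=o(T)$.

The planner never returns $a$ when $D>0$, or $b$ when $D<0$. So $|D|\le1+p/10=o(T)$. The output has value vector $(D/T,-D/T,p/T,\dots,p/T)$. Now play $z$ with probability $\frac{10}{11}(1+D/T)$, and $b$ otherwise. This keeps the first two coordinates and raises each of the others by $10/11-o(1)$. □

## 4. Main Theoretical Tools

Throughout Sections 4 and 5, $k$ exceeds a sufficiently large absolute constant, and
$$k^{-1/50}\le\epsilon\le1/2000,\qquad 1/k\le\delta\le1/100 .$$
All $o(1)$ terms tend to zero as $k\to\infty$, uniformly in the other parameters. Set
$$n=\lfloor k/2\rfloor,\quad m=\Big\lfloor\frac{\log k}{24}\Big\rfloor,\quad r=\frac{210\,\epsilon}{\sqrt m},\quad M=k^{5/6},\quad\omega=k^{-1/10},\quad G=\frac{\delta^{1/50}}4 .$$
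Let $T$ be the largest power of two with $8^{16r\sqrt T}\le\delta^{-1/50}$, and let $\zeta=G/(4T)$. Then
$$T=\Theta\big(\epsilon^{-2}\log k\,\log^2(1/\delta)\big),\qquad T\le k^{1/20},\qquad \omega\le\epsilon\zeta/8. \tag{1}$$
The last inequality holds because $\epsilon\zeta/8\ge k^{-0.09}/128$.

Call a subset of $\mathbb R^T_{\ge0}$ *down-closed* if it contains every nonnegative vector lying below one of its members. Fix a down-closed polytope $Q$ with
$$\{c\ge0:\|c\|_2\le r/2\}\subseteq Q\subseteq\{c\ge0:\|c\|_2\le r\}.$$
For example, impose $c\ge0$ and $c\cdot e\le r/2$ for each $e$ in a finite $\frac12$-net of the nonnegative unit vectors.

A vector is *light* if it equals $c'+c''$, where $c'\ge0$, $\|c'\|_1\le1/4$ and $c''\in Q$. The light vectors form a down-closed polytope $\mathcal K$, and their entries are at most $1/2$. Let $\mathcal K_t$ consist of the light vectors supported on the first $t-1$ coordinates, and let $e_t$ be the $t$th unit vector.

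### 4.1. A Concave Function and Its Ceilings

The first lemma is the source of the squared logarithm. It gives a concave function that touches a ceiling whenever some coordinate equals 1, but stays below all the ceilings at every light vector.

**Lemma 1.** *There are concave, piecewise linear functions $F,\Psi_1,\dots,\Psi_T:\mathbb R^T_{\ge0}\to[0,1/2]$ such that:*

1. *$\Psi_t(c)$ depends only on $c_1,\dots,c_{t-1}$, and $\Psi_1\ge\dots\ge\Psi_T$;*
2. *$F(c)=\Psi_t(c)$ whenever $c_t=1$;*
3. *$F(c)\le\Psi_T(c)-G$ whenever $c$ is light.*

*Proof.* First fix a partition of $\{1,\dots,T\}$ into intervals, which we call blocks. Let $j(t)$ be the number of blocks that end at or before $t$, and put $\rho_t=2^{-1-j(t)}$. Define $\ell_0=0$, $h_0=1/2$, and
$$\ell_t(c)=\min\{\ell_{t-1}(c)+\rho_{t-1}c_t,\ h_{t-1}(c)\},\qquad h_t(c)=\min\{h_{t-1}(c),\ \ell_t(c)+\rho_t\}.$$
By induction, $\ell_t$ and $h_t$ are minima of finitely many affine functions of $c_1,\dots,c_t$, and
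$$\ell_{t-1}\le\ell_t\le h_t\le h_{t-1},\qquad h_t-\ell_t\le\rho_t .$$
If $c_t=1$, then $\ell_t(c)=h_{t-1}(c)$, and therefore $\ell_T(c)=h_{t-1}(c)$.

Say that the partition *fits* $c$ if the entries of $c$ sum to at most $1/2$ in every block. Suppose it does, and suppose a block begins after time $t$ with $h_t-\ell_t=\rho_t$. During the block, $\ell$ rises by at most $\rho_t/2$. The value of $h$ is unchanged until the last step of the block, when it becomes $\ell+\rho_t/2$. By induction over the blocks, a fitting partition with $B$ blocks gives
$$h_T(c)-\ell_T(c)=2^{-1-B}. \tag{2}$$

Next we show that a small family of partitions fits every light $c=c'+c''$. Call an interval *heavy* if the entries of $c$ in it sum to more than $1/2$. Start with $\{1,\dots,T\}$ and bisect heavy intervals until none remain. The process stops because no singleton is heavy.

On a heavy interval of length $l$, the entries of $c''$ sum to more than $1/4$, so their squares sum to more than $1/(16l)$. Hence at most $\min\{16r^2l,\ T/l\}$ intervals of length $l$ are bisected. Sum over powers of two, using the first bound for $l\le\sqrt T/(4r)$ and the second otherwise. The total number of bisections is at most $N=\lfloor16r\sqrt T\rfloor$.

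Let $\mathcal F$ be the family of partitions obtainable by at most $N$ bisections. Each has at most $N+1$ blocks. Also $|\mathcal F|\le4^N$, because a binary tree with at most $N$ internal nodes is determined by the first $2N$ bits of its zero-padded preorder encoding.

Define $F$ and $\Psi_t$ as the averages over $\mathcal F$ of $\ell_T$ and $h_{t-1}$, respectively. Properties 1 and 2 hold for each partition, and so hold for the averages. For light $c$, every partition has $h_{T-1}\ge h_T\ge\ell_T$, and at least one satisfies (2). Therefore
$$\Psi_T(c)-F(c)\ge4^{-N}2^{-2-N}=8^{-N}/4\ge G.\qquad\square$$

Averaging over binary trees is a device familiar from context-tree weighting (Willems et al., 1995).

### 4.2. Random Signs

Let $\sigma$ be an $n\times T$ matrix of independent uniform signs, with columns $\sigma_1,\dots,\sigma_T$. The next lemma, proved in the Appendix, will force every policy that matches the expert to have a light coefficient vector.

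**Lemma 2.** *With probability $1-o(1)$, both of the following hold.*

1. *For every light $b$, at most $3k^{2/3}$ rows $i$ have $|(\sigma b)_i|>1$.*
2. *For every $c\ge0$, if at most $M/\epsilon$ rows have $(\sigma c)_i<-12\epsilon$, then $3c$ is light.*

### 4.3. Hiding Future Columns

We want the $t$th planning call to reveal nothing beyond column $t$. The usual argument (Woodworth & Srebro, 2017) relies on a query being nearly orthogonal to all unseen random vectors. That fails here, since a query may put all its weight on one row.

We therefore let the planner alter value vectors within an $\ell_1$ budget. As in soft-margin boosting (Demiriz et al., 2002), the dual effect is to cap the weights. Define
$$\mathcal Y(c)=\Big\{y\in[-\tfrac12,\tfrac12]^n:\ \|y-\sigma c/4\|_1\le M\Big\},\qquad f_x(c)=\max_{y\in\mathcal Y(c)}x\cdot y .$$
The condition $y\in\mathcal Y(c)$ is preserved under convex combinations of pairs $(c,y)$. Let $\mathcal C=\mathcal K\cup\bigcup_t(\mathcal K_t+e_t)$.

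**Lemma 3.** *Let $x^1,\dots,x^T\in\mathbb R^n$ be random vectors with $\|x^t\|_1\le1$, where $x^t$ is independent of $(\sigma_t,\dots,\sigma_T)$. With probability $1-o(1)$, the set $\mathcal Y(c)$ is nonempty for every $c\in\mathcal C$, and*
$$|f_{x^t}(c)-f_{x^t}(\tilde c)|\le\omega$$
*for every $t$ and all $c,\tilde c\in\mathcal C$ that agree on their first $t-1$ coordinates.*

*Proof.* Assume part 1 of Lemma 2. For $c\in\mathcal C$, let $Y=\sigma c/4$, let $\bar Y$ be $Y$ clipped to $[-\frac12,\frac12]^n$, and let $E=\|Y-\bar Y\|_1$. At most $3k^{2/3}$ rows are clipped, each by at most $T/4$. So $E\le Tk^{2/3}\le M/2$, and $\bar Y\in\mathcal Y(c)$.

Let $\|x\|_1\le1$, and write $[x]_\tau$ for $x$ clipped to $[-\tau,\tau]^n$. Every $y$ in the box satisfies $\|y-Y\|_1=\|y-\bar Y\|_1+E$. Linear programming duality gives
$$f_x(c)=\min_{\tau\ge0}\Big\{\tau(M-E)+\tfrac12\sum_i(|x_i|-\tau)_++[x]_\tau\cdot\bar Y\Big\}.$$
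The expression in braces is at most $1/2$ at $\tau=0$, and is always at least $\tau M/2-1/2$. We may therefore restrict to $\tau\le2/M$.

Replacing $(E,\bar Y)$ by $(0,Y)$ increases the expression by an amount between $0$ and $2\tau E\le4Tk^{-1/6}$. Vectors in $\mathcal C$ have entries in $[0,1]$, so for $c,\tilde c$ as in the statement,
$$|f_{x^t}(c)-f_{x^t}(\tilde c)|\le4Tk^{-1/6}+\sum_{s\ge t}W_{ts},\qquad W_{ts}=\sup_{0\le\tau\le2/M}\big|[x^t]_\tau\cdot\sigma_s\big|. \tag{3}$$

We bound $W_{ts}$ without conditioning on the event of Lemma 2. Writing the clipped vector as an integral gives
$$W_{ts}\le\int_0^{2/M}\Big|\sum_{i:\,|x_i^t|>a}\operatorname{sign}(x^t_i)\,\sigma_{is}\Big|\,da .$$
For $s\ge t$, independence and the Cauchy–Schwarz inequality yield
$$\mathbb E[W_{ts}\mid x^t]\le\int_0^{2/M}\sqrt{\#\{i:|x^t_i|>a\}}\;da\le\sqrt{2\|x^t\|_1/M}\le\sqrt{2/M}.$$
Thus $\sum_t\sum_{s\ge t}W_{ts}$ has expectation at most $T^2\sqrt{2/M}=o(\omega)$. By Markov's inequality it is at most $\omega/2$ with probability $1-o(1)$. The first term in (3) is also at most $\omega/2$, by (1). □

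## 5. The Lower Bound

**Theorem 3.** *There are constants $c_0>0$ and $k_0$ with the following property. Let $k\ge k_0$, $k^{-1/50}\le\epsilon\le1/2000$ and $\gamma\in[0,1)$, and consider any randomized planner-based algorithm.*

*(a) Suppose it makes at most $c_0\epsilon^{-2}\log^3k$ calls. Then for some finite one-state MDP, expert and deterministic planner, the following holds with probability at least $0.9$. Either the output does not $\epsilon$-match the expert, or another policy is no worse on any basis reward and is better by $1/2$ on at least $k^{0.9}$ of them.*

*(b) Suppose it makes at most $c_0\epsilon^{-2}\log k\,\log^2(1/\delta)$ calls, where $1/k\le\delta\le1/100$. Then on some such instance, with probability at least $0.9$, the output either does not $\epsilon$-match the expert or has $\mathrm{gap}_{\rm avg}>\delta$.*

The actions of the hard MDP come in generations, with a slight preference for earlier ones, in the manner of Nemirovski & Yudin (1983). Each call uncovers at most one new generation. Every mixture of these actions that matches the expert has a better twin. By Lemma 1, the twin never scores above the actions already available, so the planner does not reveal it.

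### 5.1. The Construction

We use the parameters of Section 4, taking $\delta=1/k$ for part (a). In a one-state MDP, we may identify an action with its reward vector, and $\mathcal U$ is the convex hull of the actions. We call the first $n$ rewards *tests* and the remaining $k-n$ *bonuses*.

Generation 0 is the zero vector, which is the expert's action. For $1\le t\le T$, put $\nu_t=\epsilon(1-t/(2T))$ and define
$$A_t=\big\{(y,\,v\mathbf 1):\ b\in\mathcal K_t,\ \ y\in\mathcal Y(b+e_t),\ \ -\tfrac12\le v\le\Psi_t(b)-\zeta t\big\},$$
$$B_t=\big\{(y,\,-\tfrac12\mathbf 1)+\xi:\ b\in\mathcal K_t,\ \ y\in\mathcal Y(b+e_t),\ \ \xi\in[-\nu_t,\nu_t]^k\big\}.$$
We call $b+e_t$ a *coefficient vector* of the point. The sets $B_t$ serve to answer calls that put little weight on the bonuses.

Both sets are projections of polytopes, and so are polytopes. Generation $t$ consists of their vertices, and depends only on $\sigma_1,\dots,\sigma_t$. Let $P$ be the convex hull of generations $0,\dots,T$, and let
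$$P_\epsilon=\{u\in P:u\ge-\epsilon\mathbf 1\}.$$

The *twin* actions are the vertices of $P_\epsilon+d$, where $d$ vanishes on the tests and is chosen as follows.

- For part (a), draw a uniformly random set $J$ of $\lceil k^{0.9}\rceil$ bonuses, independently of $\sigma$. Let $d$ equal $1/2$ on $J$ and $0$ elsewhere.
- For part (b), let $d$ equal $G/6$ on every bonus.

All rewards lie in $[-1,1]$. Order the actions by generation, with the twins last, and lexicographically within each group. The planner returns the first optimal action in this order.

**Lemma 4.** *Suppose part 2 of Lemma 2 holds. Then every $u\in P_\epsilon$ can be written as $(1-\theta)(y,v\mathbf 1)+\theta u'$, where $u'\in P$, $0\le\theta\le2/3$, and some light $c$ satisfies $y\in\mathcal Y(c)$ and $-1/2\le v\le F(c)$.*

*Proof.* Write $u$ as a mixture of actions. Let $\theta$ be the weight on the sets $B_t$, and let $u'$ be the corresponding average (take $u'=0$ if $\theta=0$). Any bonus coordinate gives
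$$-\epsilon\le\frac{1-\theta}2+\theta\Big(\epsilon-\frac12\Big),$$
so $\theta\le1/2+2\epsilon\le2/3$.

Let $(y,v\mathbf 1)$ be the average of the remaining actions, and let $c$ be the average of their coefficient vectors, where the expert has coefficient vector $0$. Then $y\in\mathcal Y(c)$. A point of $A_t$ has bonus at most $\Psi_t(b)=F(b+e_t)$, and the expert has bonus $0\le F(0)$. By concavity, $v\le F(c)$.

It remains to show that $c$ is light. Let $\bar c$ be the average coefficient vector of the whole mixture. Let $\bar y$ be the test part of the whole mixture with the perturbations $\xi$ removed. Then $\bar y\in\mathcal Y(\bar c)$ and $\bar y\ge-2\epsilon\mathbf 1$. Each row with $(\sigma\bar c)_i<-12\epsilon$ contributes more than $\epsilon$ to $\|\bar y-\sigma\bar c/4\|_1$, so there are at most $M/\epsilon$ such rows. By Lemma 2, $3\bar c$ is light. Since $0\le c\le\bar c/(1-\theta)\le3\bar c$, so is $c$. □

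### 5.2. Proof of Theorem 3

By (1), for small enough $c_0$ we may assume that the algorithm makes exactly $T$ calls $w^1,\dots,w^T$. Scale them so that $\|w^t\|_1=1$. Let $x^t$ be the test part of $w^t$, and let $H_t$ be the sum of its bonus coordinates. The *score* of a vector $u$ in call $t$ is $w^t\cdot u$.

Consider an *ideal run*, in which call $t$ is answered by the first best action among generations $0,\dots,t$. Let $Z_t$ be the score of that answer. In this run $w^t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$ and the algorithm's random seed. So the conclusions of Lemmas 2 and 3 hold with probability $1-o(1)$, and we assume them. We will show that for every $t$,
$$w^t\cdot u\le Z_t\quad\text{for all }u\in P, \tag{4}$$
$$w^t\cdot u\le Z_t-\frac G6\max\Big\{H_t,\frac\epsilon8\Big\}\quad\text{for all }u\in P_\epsilon. \tag{5}$$

Fix $t$, and abbreviate $f=f_{x^t}$, $H=H_t$ and $Z=Z_t$. Let $c$ be either a light vector or a coefficient vector from a generation $s>t$. Let $b$ be $c$ with coordinates $t,\dots,T$ set to zero. Then $b\in\mathcal K_t$ and $\Psi_t(b)=\Psi_t(c)$, and Lemma 3 gives $f(b+e_t)\ge f(c)-\omega$. Considering the points of $A_t$ and $B_t$ with coefficient vector $b+e_t$, we obtain
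$$Z\ge f(c)-\omega+H\big(\Psi_t(c)-\zeta t\big), \tag{6}$$
$$Z\ge f(c)-\omega-H/2+\nu_t. \tag{7}$$

A point of $B_s$ with $s>t$ and coefficient vector $c$ has score at most $f(c)-H/2+\nu_s$. This is at most $Z$ by (7), because $\nu_t-\nu_s\ge\epsilon/(2T)\ge\omega$.

Now let $(y,v\mathbf 1)$, with its vector $c$, be either a point of $A_s$ with $s>t$ or a point supplied by Lemma 4. Its score is at most $f(c)+Hv$. There are two cases.

*Case 1: $H\le\epsilon/8$.* We have $\nu_t\ge\epsilon/2$, $\omega\le\epsilon/8$ and $0\le v+1/2\le1$. By (7),
$$Z-\big(f(c)+Hv\big)\ge\frac{3\epsilon}8-H\Big(v+\frac12\Big)\ge\frac\epsilon4 .$$

*Case 2: $H>\epsilon/8$.* Here $\omega\le\zeta H$ by (1), so (6) gives
$$Z-\big(f(c)+Hv\big)\ge H\big(\Psi_t(c)-\zeta(t+1)-v\big).$$
For a point of $A_s$, we have $v\le\Psi_s(c)-\zeta s\le\Psi_t(c)-\zeta(t+1)$, so the right side is nonnegative. For a point from Lemma 4, Lemma 1 gives $v\le F(c)\le\Psi_t(c)-G$. Since $\zeta(t+1)\le G/2$, the right side is then at least $GH/2$.

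In both cases, no action in generations $t+1,\dots,T$ scores above $Z$, which proves (4). In both cases, the point from Lemma 4 scores at most $Z-\frac G2\max\{H,\epsilon/8\}$. It has weight at least $1/3$ in $u$, and the remainder $u'$ satisfies (4). This proves (5).

Next we check that
$$w^t\cdot d\le\frac G6\max\Big\{H_t,\frac\epsilon8\Big\}\quad\text{for all }t. \tag{8}$$
In part (b) this is immediate, since $w^t\cdot d=GH_t/6$. In part (a), the ideal run is independent of $J$, so
$$\mathbb E\sum_t|w^t\cdot d|\le T|J|/k=O(k^{-1/20}).$$
The right side of (8) is at least $G\epsilon/48\ge k^{-1/25}/192$. By Markov's inequality, (8) holds with probability $1-o(1)$.

By (4), (5) and (8), no action of the MDP scores above $Z_t$ in call $t$. So every ideal answer is the first optimal action in the planner's order. By induction on $t$, the actual run coincides with the ideal run.

The output therefore has a value vector $u\in P$. If it $\epsilon$-matches the expert, then $u\in P_\epsilon$, and so $u+d\in\mathcal U$. In part (a) this is the required dominating policy. In part (b) it shows that
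$$\mathrm{gap}_{\rm avg}\ge G/12=\delta^{1/50}/48>\delta .$$

All of this holds with probability $1-o(1)$ over the instance and the seed. For large $k$, some fixed instance makes the probability over the seed at least $0.9$. □

## 6. MWAL-Pareto Algorithm

We now show that Theorem 3 is tight. Algorithm 1 takes any policy with a known value vector $u^0$ and makes it nearly undominated, losing at most $\epsilon$ on each reward. We call it MWAL-Pareto when the input policy comes from MWAL.

The algorithm maintains positive weights $\lambda$ for which the current policy is nearly optimal. Each phase halves the optimality error using Frank–Wolfe steps (Frank & Wolfe, 1956). The shrinking scales are in the spirit of recursive regularization (Allen-Zhu, 2018; Davis & Drusvyatskiy, 2018). All phases share the potential
$$\Phi(u)=-\frac1\beta\log\Big(1+\sum_ie^{-\beta(u_i-u_i^0)}\Big),\qquad\beta=\frac{2\log(k+1)}\epsilon .$$

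---

**Algorithm 1** Removing domination

1. **Given:** a policy $\pi$ with value vector $u^0$, and $\epsilon,\delta\in(0,1)$.
2. Set $L=\lceil\log_2(2/\delta)\rceil$, $\kappa=\epsilon/(2L)$ and $\theta=\kappa/(8\beta)$.
3. Initialize $u=u^0$, $\lambda=\mathbf 1/k$ and $\Delta=2$.
4. **Repeat** until $L$ phases have ended:
   - Call the planner on $w=\lambda+(\Delta/\kappa)\nabla\Phi(u)$, obtaining a policy $\pi'$ with value vector $z$.
   - If $w\cdot(z-u)\le\Delta/2$, set $\lambda\leftarrow w$ and $\Delta\leftarrow\Delta/2$, and end the phase.
   - Otherwise, mix $\pi'$ into $\pi$ with weight $\theta$, so that $u\leftarrow u+\theta(z-u)$.
5. **Return** $\pi$.

---

**Theorem 4.** *Algorithm 1 makes at most $L+256L^2\epsilon^{-2}\log(k+1)$ planning calls. Its output satisfies $u(\pi)\ge u^0-\epsilon\mathbf 1$ and $\mathrm{gap}_{\rm avg}(\pi)\le\delta$.*

*Proof.* We have $\nabla\Phi\ge0$, $\Phi(u^0)=-\epsilon/2$, and
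$$\Phi(u)\le\min\Big\{0,\ \min_i(u_i-u_i^0)\Big\}. \tag{9}$$
The second derivative of $\Phi$ in a direction $h$ is $-\beta$ times the variance of a random variable with values in $\{0,h_1,\dots,h_k\}$. It is therefore at least $-\beta\|h\|_\infty^2$.

At the start of each phase, and at termination,
$$\lambda\ge\mathbf 1/k\qquad\text{and}\qquad\lambda\cdot(u'-u)\le\Delta\ \text{ for all }u'\in\mathcal U. \tag{10}$$
This holds initially because $\mathcal U\subseteq[-1,1]^k$. The test that ends a phase restores it, because $w\ge\lambda$ and $z$ maximizes $w\cdot u'$ over $\mathcal U$.

Within a phase, the function $\Phi(u)+(\kappa/\Delta)\lambda\cdot u$ has gradient $(\kappa/\Delta)w$. Since $\|z-u\|_\infty\le2$, each mixing step raises this function by at least
$$\frac{\theta\kappa}2-2\beta\theta^2=\frac{\kappa^2}{32\beta}.$$
By (10), its linear part never rises by more than $\kappa$ from the start of the phase. Summing over at most $L$ phases, after $N$ mixing steps in total we have
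$$\Phi(u)\ge-\frac\epsilon2-L\kappa+\frac{N\kappa^2}{32\beta}=-\epsilon+\frac{N\kappa^2}{32\beta}.$$
With (9), this gives $u\ge u^0-\epsilon\mathbf 1$ and $N\le32\beta\epsilon/\kappa^2=256L^2\epsilon^{-2}\log(k+1)$. Every call either makes a mixing step or ends a phase, which proves the bound on calls.

At termination $\Delta\le\delta$. For any $u'\in\mathcal U$ with $u'\ge u$, (10) gives $\|u'-u\|_1/k\le\lambda\cdot(u'-u)\le\delta$. □

**Theorem 5.** *Let $k\ge k_0$ and $k^{-1/50}\le\epsilon\le1/2000$. The optimal worst-case number of calls with which a planner-based algorithm returns an $\epsilon$-maximin policy is*

- *$\Theta(\epsilon^{-2}\log^3k)$, if the policy must have $\mathrm{gap}_{\max}\le\delta$, where $1/k\le\delta<1/2$;*
- *$\Theta(\epsilon^{-2}\log k\,\log^2(1/\delta))$, if it must have $\mathrm{gap}_{\rm avg}\le\delta$, where $1/k\le\delta\le1/100$.*

*This holds both for deterministic algorithms and for randomized algorithms with success probability at least $2/3$.*

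*Proof.* The lower bounds follow from Theorem 3. For the upper bounds, run MWAL and then Algorithm 1, each with accuracy $\epsilon/2$. For the first item, give Algorithm 1 the parameter $\delta/k\ge k^{-2}$ and use $\mathrm{gap}_{\max}\le k\cdot\mathrm{gap}_{\rm avg}$. □

## 7. Conclusion and Future Work

The guarantee of MWAL can be extended to cover ties, but the algorithm has to change and has to plan more. In the range of Theorem 5, ruling out a constant free gain on any reward multiplies MWAL's $\epsilon^{-2}\log k$ calls by $\Theta(\log^2k)$. Algorithm 1 can also be applied to the output of LPAL, or to any other policy whose basis values are known.

Our lower bound is asymptotic. Its constant $k_0$ is very large, and the hard MDP may have a very large number of actions. It does not constrain algorithms that inspect the model. We also leave open the optimal number of calls when $\epsilon$ or $\delta$ is far below the stated ranges, where cutting-plane methods eventually become preferable.

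Finally, Theorem 4 assumes exact planning, whereas MWAL tolerates planning error of order $\epsilon$. It would be useful to know the best trade-off between the accuracy of the planner and the number of calls.

## 8. Appendix

Here we prove Lemma 2. We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Chapters 12 and 13) in the following form. Given $n$ independent samples from a distribution on $\mathbb R^T$, the probability that the empirical frequency of some open halfspace differs from its probability by more than $a$ is at most $8(n+1)^{T+1}e^{-na^2/32}$.

*Proof of Lemma 2.* Apply this inequality to the rows of $\sigma$, with $a=k^{2/3}/n$. Since $T\le k^{1/20}$ and $na^2\ge k^{1/3}$, with probability $1-o(1)$ we have
$$\Big|\#\{i:(\sigma c)_i<s\}-n\Pr(\chi\cdot c<s)\Big|\le k^{2/3}\quad\text{for all }c\in\mathbb R^T,\ s\in\mathbb R, \tag{11}$$
where $\chi$ is a uniform sign vector. We derive both parts from (11).

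For part 1, let $b=c'+c''$ be light. Since $|\chi\cdot c'|\le1/4$ and $\epsilon\le1/2000$, Hoeffding's inequality gives
$$\Pr(|\chi\cdot b|>1)\le2e^{-9/(32r^2)}\le2e^{-25m}\le2/k .$$
Applying (11) to $b$ and $-b$ bounds the number of rows by $1+2k^{2/3}\le3k^{2/3}$.

For part 2, suppose $c\ge0$ and $3c$ is not light. We use the grouping argument of Montgomery-Smith (1990). We claim that there are at most $m$ disjoint sets of coordinates $I$ with
$$\sum_I\|c_I\|_2>24\epsilon. \tag{12}$$

If the $m$ largest entries of $c$ sum to more than $24\epsilon$, take them as singletons. Otherwise, let $c'$ consist of those entries, and put $c''=c-c'$. Every entry of $c''$ is at most $q=24\epsilon/m$. Since $\|3c'\|_1\le72\epsilon\le1/4$, we must have $3c''\notin Q$. Hence
$$\|c''\|_2^2>(r/6)^2=1225\,\epsilon^2/m>2mq^2 .$$
We can therefore greedily form $m$ disjoint sets, each with $q^2<\|c''_I\|_2^2\le2q^2$. This proves (12).

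For each set $I$, the variable $X=\chi_I\cdot c_I$ is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr(X\le-\|c_I\|_2/2)\ge3/32$. The coordinates outside these sets contribute a nonpositive amount with probability at least $1/2$. By independence and (12),
$$\Pr(\chi\cdot c<-12\epsilon)\ge\tfrac12(3/32)^m\ge\tfrac12k^{-1/10}.$$
By (11), at least $nk^{-1/10}/2-k^{2/3}$ rows have $(\sigma c)_i<-12\epsilon$. For large $k$ this exceeds $k^{5/6+1/50}\ge M/\epsilon$, which proves the contrapositive of part 2. □
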